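# Decentralized Multi-Player Bandits under Growing Adversarial Delays: A Half-Exponential Threshold for Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized multi-player bandits, players coordinate through collisions, so late feedback slows both learning and communication. The existing guarantee for this problem requires i.i.d. sub-Gaussian delays. We let an adaptive adversary choose the delays, subject only to delivering the feedback of round $s$ by round $F(s)=s+D(s)$, with $D$ nondecreasing. Players know their IDs, their number and the horizon, and receive time-stamped rewards and collision flags.

For unit-variance Gaussian rewards, we determine exactly which $F$ permit optimal regret. If $\log F(F(s))=o(s)$, a decentralized algorithm with one parameter tuned to $F$ attains the optimal asymptotic constant of the centralized problem without delay. Otherwise no algorithm, even a centralized one, has logarithmic regret on every instance. A second algorithm needs no information about the delays. For bounded adversarial delays and for i.i.d. sub-Gaussian delays, its finite-time bound improves the known coefficients of both $\log T$ and the delay. Both upper bounds hold for all 1-sub-Gaussian rewards with means in $[0,1]$.

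## 1 Introduction

Multi-player multi-armed bandits (MP-MAB) model $M$ devices that share $K$ channels of unknown quality. Devices that choose the same channel collide and earn nothing. When feedback is immediate, deliberate collisions can carry messages, and decentralized players can match the asymptotic regret of a central controller [Wang et al., 2020].

Fan et al. [2025] introduced delayed feedback into this problem. Their algorithm DDSE estimates the delay distribution in order to predict when every player has received an update. Their main theorem bounds its regret, for i.i.d. sub-Gaussian delays, by $\sum_k 323\log T/(\theta\Delta_k)$ plus horizon-free terms, where $\theta\in(0,1)$ is a quantile level.

Such predictions fail when delays grow with congestion or depend on the player, the channel or the outcome. Growing delays also compound. If the feedback of round $s$ arrives at round $F(s)$, then a message about it arrives at $F(F(s))$. We ask how fast $F$ may grow before optimal regret is lost, and whether decentralized players lose it sooner than a central controller.

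### 1.1 Contribution

Write $F^h$ for the $h$-fold composition of $F$, and call $H$ *subexponential* if $\log H(s)=o(s)$. Under the assumptions of Section 3, we prove the following.

**A sharp threshold.** For Gaussian rewards, the optimal constant is attainable on all instances if and only if $F^2$ is subexponential. The threshold is the same for centralized and decentralized players. Our algorithm DSV (Decentralized Shared Verification) reaches it with a suitable choice of one parameter. Delays $s^c$ and $\exp(\log^c s)$ are therefore asymptotically free, while delays $\exp(s^c)$ rule out logarithmic regret on some instance, for every $c>0$.

**A finite-time bound.** Our algorithm DLV (Decentralized Leader Verification) takes no delay parameter. In the setting of Fan et al., and also for bounded adversarial delays, it replaces $323/\theta$ by $2(1+\varepsilon)$. Its delay coefficient is optimal up to a factor $1+2/K$ and an additive $1/\log T$. It remains asymptotically optimal whenever $F^3$ is subexponential.

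| Result | Delays | Coefficient of $\log T$ | Coefficient of $d$ or $\mathbb E[d]$ |
|---|---|---|---|
| DDSE [Fan et al., 2025] | i.i.d. sub-Gaussian | $\sum_k 323/(\theta\Delta_k)$ | at least $15+\frac{2K}{K-M}G$ |
| DLV (Theorem 3(a), Corollary 1) | adversarial and at most $d$, or i.i.d. sub-Gaussian | $(1+\varepsilon)\sum_k 2/\Delta_k$ | $(1+\frac2K)G+\frac1{\log T}$ |
| DLV (Theorem 3(b)) | adversarial, $F^3$ subexponential | $\sum_k 2/\Delta_k$ | |
| DSV (Theorem 2) | adversarial, $F^2$ subexponential | $\sum_k 2/\Delta_k$ | |
| Lower bounds (Theorem 1(a), (b)) | constant | $\sum_k 2/\Delta_k$ | $G$ |
| Lower bound (Theorem 1(c)) | $F^2$ not subexponential | $\infty$ on some instance | |

Table 1: Sums range over suboptimal arms, and $G$ is the per-round regret of round-robin play. The lower bounds are for centralized algorithms and Gaussian rewards, and each holds separately.

## 2 Related Work

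Anantharam et al. [1987] found the optimal asymptotic regret of centralized multiple-play bandits. Boursier and Perchet [2019] used collisions to send bits. Wang et al. [2020] attained the centralized constant with a leader who explores by giving up the weakest arm of her current set. We use both ideas. Bubeck et al. [2021] showed that players with different estimates can avoid collisions altogether. These works assume immediate feedback. The closest work is Fan et al. [2025], from whom we take the model and the idea of communicating at fixed times.

For one player, delay has an additive cost. It has been bounded through the number of missing observations [Joulani et al., 2013; Schlisselberg et al., 2025] and through delay quantiles [Lancewicki et al., 2021]. Bounds in terms of the maximal number of missing observations are polynomial in $T$ already for $D(s)=s^c$. The consistency check in DLV follows the fallback mechanism of Auer and Chiang [2016] and Schlisselberg et al. [2025].

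Our threshold is related to batch complexity. Jin et al. [2021] and Ren et al. [2024] obtain asymptotic optimality by estimating the gaps, testing the estimate, and resampling after a failed test. Ren et al. also prove that three batches are necessary. DSV follows their pattern, and Theorem 1(c) is a counterpart of that lower bound for delays. Our main new step distributes the test among the players so that the outcome of the resampling never has to be communicated.

## 3 Preliminaries

There are $K$ arms, $1\le M<K$ players and $T\ge8$ rounds. Put $L=\log T$. The draws $X_k(s)$ are independent. Those of arm $k$ share a 1-sub-Gaussian law with mean $\mu_k\in[0,1]$. A player who pulls $k$ in round $s$ earns $X_k(s)$ if she is alone there, and zero otherwise.

The *report* of player $j$ for round $s$ contains $s$, her reward and a collision flag. It arrives at the end of round $s+d_s^j$. As in Fan et al. [2025], each player knows $K$, $M$, $T$ and her ID.

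**Assumption 1.** At the end of each round, an adversary chooses which pending reports to deliver. It sees all actions and draws so far, but no future draws. There is a nondecreasing $D:\mathbb N\to\mathbb N\cup\{0\}$ such that $d_s^j\le D(s)$ for all $s$ and $j$.

Let $F(s)=s+D(s)$, rounding real arguments up. We repeatedly use $F(s)+u\le F(s+u)$ for integers $u\ge0$.

Let $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ be the sorted means, and assume $\Delta:=\mu_{(M)}-\mu_{(M+1)}>0$. The *top set* of a vector consists of the $M$ arms with the largest entries, with ties broken by index. Let $S^*$ be the top set of $\mu$, and let $\Delta_k=\mu_{(M)}-\mu_k$. Define
$$C(\mu)=\sum_{k\notin S^*}\frac2{\Delta_k},\qquad G=\sum_{i\in S^*}\mu_i-\frac MK\sum_k\mu_k=\frac1K\sum_{i\in S^*}\sum_{k\notin S^*}(\mu_i-\mu_k).$$

The *cost* of a round is $\sum_{i\in S^*}\mu_i$ minus the sum of the means of the arms pulled without collision. It lies in $[0,M]$, and changing one player's arm raises it by at most 2. The regret $R_T$ is the expected total cost.

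A *sample* is a pull designated in advance for estimation. Its value is the draw $X_k(s)$, which the player sees unless she collides. No decision depends on future draws, so a player's successive samples of an arm are i.i.d. We extend finite sequences of samples by independent copies. Each one-sided deviation of size $x$ in an average of $n$ samples then has probability at most $e^{-nx^2/2}$.

## 4 Algorithm

### 4.1 Reserved Arms and Communication

Identify the arms with $\mathbb Z_K$. A *block* consists of $K$ rounds and has distinct, predetermined offsets $o_1,\dots,o_M\in\mathbb Z_K$. In round $r\in\mathbb Z_K$ of the block, arm $r+o_j$ is *reserved* for player $j$. A player has two basic behaviors.

- She *rotates* by pulling her reserved arm.
- She *follows* a set $S$ of $M$ arms by pulling her reserved arm if it lies in $S$. Otherwise, if she is the $i$-th player whose reserved arm lies outside $S$, she pulls the $i$-th unreserved arm of $S$.

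There are as many such players as unreserved arms in $S$, so the rule is well defined.

**Lemma 1.** A player who rotates or follows any set never pulls another player's reserved arm. If every player rotates or follows $S^*$, there are no collisions and a block costs at most $KG$. If all follow $S^*$, it costs zero.

*Proof.* Substitute arms are unreserved, and players who follow the same set take distinct substitutes. Following $S^*$ never gives a smaller mean than rotating, and a block in which everyone rotates costs $KG$. If all follow $S^*$, they occupy exactly $S^*$. ∎

We use three special kinds of block.

- **Sampling.** A player samples an arm in the round in which it is reserved for her. These samples never collide.
- **Signalling from $i$ to $j$.** Player $i$ sends the bit 1 by pulling $j$'s reserved arm throughout the block, and sends 0 by behaving as usual. Player $j$ pulls her reserved arm at least once, and reads 1 if she collides on it. By Lemma 1, she reads correctly whatever sets the players hold. An all-zero message means silence.
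- **Trading, of type $(j,e)$ with $e\ne0$.** Here $o_j=0$ and no offset equals $e$, which is possible as $M<K$. To *trade $i$ for $k$*, player $j$ uses the block with $e=k-i$. In its round $i$, she samples the unreserved arm $k$ in place of her reserved arm $i$.

### 4.2 Decentralized Shared Verification

DSV takes an integer $a\ge1$. Put
$$m_0=\lceil L/a\rceil,\qquad m_1=\lceil aL\rceil,\qquad T_1=\lceil T^{1/a^2}\rceil.$$
If a rule below is undefined, the player rotates. Under the hypotheses of Theorem 2, this happens only for small $T$.

**Phase 1: Survey.** Everyone rotates for $m_0$ blocks, and every pull is a sample. At any later time, a player's *survey estimate* is her vector of averages over the longest initial run of these blocks whose reports have all arrived.

Let $\tilde\mu^j$ be player $j$'s estimate at the end of the phase. Let $S_j$ be its top set, let $i_j$ minimize it over $S_j$, and put $\tilde\Delta_{j,k}=\tilde\mu^j_{i_j}-\tilde\mu^j_k$.

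**Phase 2: Test.** There are $m_1$ cycles, each with one sampling block and one trading block of every type. Player $j$ follows $S_j$ and samples each of its arms once per cycle. For each $k\notin S_j$, she trades $i_j$ for $k$ in the first
$$m_{j,k}=\min\left\{m_1,\left\lceil\frac{2L}{M(\tilde\Delta_{j,k}-4/a)_+^2}\right\rceil\right\}$$
cycles, where division by zero gives $\infty$. Let $Z_{j,k}$ be the average of her samples of arm $k$ in this phase. She *passes* if none of her samples collided and
$$Z_{j,k}+\sqrt{\frac{2L}{Mm_{j,k}}}\le\min_{i\in S_j}Z_{j,i}\qquad\text{for all }k\notin S_j.\tag{1}$$

**Phase 3: Report or resample.** This phase ends at round $T_1$. Its cycles have one sampling block and $K(a+1)$ signalling blocks for each ordered pair of players. Each player follows the top set of her survey estimate, updated between blocks. She acts on her test in the first cycle that starts after all her Phase 2 reports have arrived.

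- If she passed, she rounds each $Z_{j,i}$, $i\in S_j$, to the nearest point of $\{0,1/a,\dots,1\}$. She sends these arm–value pairs to everyone, using one bit per possible pair.
- If she failed, she stays silent. She rotates in $m_1$ consecutive sampling blocks, which gives $m_1$ fresh samples of every arm.

**Phase 4: Exploitation.** Let $J$ be the set of players who passed, as identified by their messages, and let $p=|J|$. Give each reported arm the value sent by its reporter of smallest ID. Let $Q$ consist of the $p$ arms of highest value, with ties broken by index.

The players in $J$ take the arms of $Q$ in order. The $i$-th failing player takes the $i$-th arm outside $Q$ in the top set of her fresh averages. Everyone keeps her arm until round $T$.

The passing players never learn the outcome of the resampling, and each holds only a $1/M$ share of the usual evidence against each arm. This is enough for the following reason. A suboptimal arm can enter $Q$ essentially only if all $p$ passing players overlook the same $M-p+1$ optimal arms. Each oversight has probability at most $T^{-1/M}$, and $p(M-p+1)\ge M$.

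### 4.3 Decentralized Leader Verification

Player $M$ is the leader and the others are followers. A cycle now has $K^2$ blocks, hence $P=K^3$ rounds. It contains one sampling block, the leader's $K-1$ trading blocks, and $K$ signalling blocks from the leader to each follower. The remaining blocks have no special role. A set is broadcast as its indicator vector.

Players make decisions only between cycles. They use only *processed* cycles, meaning the longest initial run of cycles whose reports have all arrived. Put
$$\delta=\frac1{MPL^2},\qquad\rho_n=\sqrt{\frac{2\log(4MKn^2/\delta)}n}.$$
The radius $\rho_n$ is decreasing, and $\rho_n\ge\sqrt{2/n}$.

For a given player, let $Y_{k,n}$ be the average of her first $n$ samples of arm $k$. Let $\hat S_n$ be the top set of $(Y_{k,n})_k$, and let $\hat\Delta_n$ be the gap between its $M$-th and $(M+1)$-th largest entries. An index $n$ is

- *available* if every arm has $n$ processed samples;
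- *prompt* if the $n$-th sample of every arm is drawn no later than cycle $n$;
- *separated* if $\hat\Delta_n>4\rho_n$;
- *decisive* if $\hat\Delta_n>2\sqrt{2L/n}$.

**Opening.** Each player rotates, with every pull a sample, until she has an available separated index or a processed message.

**Followers.** After her opening, a follower follows the latest set she has read from the leader. Until she has read one, she follows $\hat S_n$ for her least separated index $n$, but rotates in the trading blocks.

**Leader.** Let $N_k$ count her samples of arm $k$, including pending ones, and let $n_k$ count the processed ones. Put $N=\min_kN_k$, $\bar n=\min_kn_k$ and
$$l_k=\max_{n\le n_k}(Y_{k,n}-\rho_n),\qquad u_k=\min_{n\le n_k}(Y_{k,n}+\rho_n).$$
The *alarm* is on if $l_k>u_k$ for some $k$. Once on, it stays on. In each cycle after her opening, she proceeds as follows.

1. If the alarm is on and some available index is decisive, she *commits*: she sets $S=\hat S_n$ for the least such $n$ and never samples again. Otherwise she sets $S=\hat S_n$ for the largest available index that is prompt and separated. The index that ended her opening is one such index.
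2. She follows $S$. She broadcasts it if it is her first set or differs from her previous set.
3. If the alarm is off, she samples each arm of $S$ once. She also trades $\arg\min_{i\in S}u_i$ for each $k\notin S$, unless $k$ *rests*, which means that
$$N_k\ge L\quad\text{and}\quad\sqrt{2L/N_k}+\rho_{N_k}\le g_k:=\min_{i\in S}l_i-u_k.\tag{2}$$
4. If the alarm is on and she has not committed, she checks whether $N<2\bar n+L^2$. If so, she rotates in the sampling block and samples every arm. If not, she *pauses* and takes no samples.

## 5 Theoretical Analysis

### 5.1 Centralized Lower Bound

A centralized algorithm chooses all $M$ arms from all delivered reports and an independent random seed. It may know $D$ and $T$. Parts (a) and (b) below restate known arguments [Anantharam et al., 1987; Lancewicki et al., 2021] in our model. Part (c) is new. The proof is in Appendix A.

**Theorem 1.** Let $d_s^j=D(s)$, and consider unit-variance Gaussian instances with distinct means in $(0,1)$. Every centralized algorithm has the following properties.

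(a) If $R_T\le T^{o(1)}$ on every instance, then $\liminf_T R_T/\log T\ge C(\mu)$ on every instance.

(b) If $D\equiv d$, every instance has a cyclic relabelling on which $R_T\ge G\min\{d,T\}$.

(c) Suppose $F^2(s)\ge e^{\beta s}$ for some $\beta>0$ and infinitely many $s$. If $R_T=O(\log T)$ on an instance with gap $\Delta$, then for every $\alpha<1-2\Delta^2/\beta$ there is an instance on which $R_T\ge T^\alpha$ for infinitely many $T$. In particular, $\limsup_T R_T/\log T=\infty$ on some instance.

### 5.2 Regret of DSV

Our main result is the converse of Theorem 1(c). It is proved in Appendix B.

**Theorem 2.** Let Assumption 1 hold with $F^2$ subexponential. There is a choice $a=a_T$, depending only on $D$ and $T$, such that on every instance and against every adversary DSV satisfies
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\sum_{k\notin S^*}\frac2{\Delta_k}.$$
If $\log F^2(s)=O(s/\log^2s)$, the universal choice $a=\max\{1,\lfloor(\log\log T)^{1/3}\rfloor\}$ suffices.

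Thus, for Gaussian rewards, there is no intermediate regime. Whenever $D$ allows a central controller to have logarithmic regret on all instances, it allows decentralized players to attain the undelayed optimal constant.

### 5.3 Regret of DLV

The next two results are proved in Appendix C.

**Theorem 3.** Under Assumption 1, DLV has the following guarantees.

(a) If $D\equiv d$, then for every $\varepsilon\in(0,1]$,
$$R_T\le(1+\varepsilon)\sum_{k\notin S^*}\frac{2\log T}{\Delta_k}+\left[\Big(1+\frac2K\Big)G+\frac1{\log T}\right]d+O\!\left(\frac{MK}{\varepsilon^2\Delta^2}\log\frac{K\log T}{\varepsilon\Delta}+MK^3\right),\tag{3}$$
where the implied constant is universal.

(b) If $F^3$ is subexponential, then $\limsup_T R_T/\log T\le C(\mu)$.

**Corollary 1.** In place of Assumption 1, let the delays be i.i.d., independent of the draws, and satisfy $\mathbb P(|d_s^j-\mathbb E[d]|\ge x)\le2e^{-x^2/(2\sigma_d^2)}$, as in Fan et al. [2025]. Then (3) holds with an extra term $\sigma_d$ and with $d$ replaced by
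$$\bar d=\mathbb E[d]+\sigma_d\Big(2+\sqrt{2\log(2M+4M\sigma_d)}\Big).$$

In Theorem 2 of Fan et al., the coefficient of $\mathbb E[d]$ is at least
$$15+\frac{2M}{K-M}\sum_{k\notin S^*}(\mu_{(1)}-\mu_k)\ge15+\frac{2K}{K-M}G.$$
Corollary 1 lowers this coefficient and that of $\log T$ on every instance. It also has no term quadratic in $\sigma_d$.

**Remark 1 (Scope).** The remainder in (3) is not optimized, so we do not claim a smaller numerical bound at every horizon. The constant $C(\mu)$ is optimal for unit-variance Gaussian rewards, and other reward families may allow a smaller one.

## 6 Conclusion

With Gaussian rewards and adversarial delays, decentralized players can attain the optimal constant exactly when $F\circ F$ is subexponential. Sharing the test lets them tolerate the same delay growth as a central controller. It remains open whether one algorithm, with no information about $D$, can reach the whole threshold while also satisfying (3).

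## References

- V. Anantharam, P. Varaiya and J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Transactions on Automatic Control*, 1987.
- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.
- E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- S. Bubeck, T. Budzinski and M. Sellke. Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions. *COLT*, 2021.
- J. Fan, Z. Wang, S. Li and L. Kong. Multi-player multi-armed bandits with delayed feedback. *IJCAI*, pages 5065–5073, 2025.
- T. Jin, P. Xu, X. Xiao and Q. Gu. Double explore-then-commit: Asymptotic optimality and beyond. *COLT*, 2021.
- P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.
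- T. Lancewicki, S. Segal, T. Koren and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.
- X. Ren, T. Jin and P. Xu. Optimal batched linear bandits. *ICML*, 2024.
- O. Schlisselberg, T. Lancewicki, P. Auer and Y. Mansour. Improved best-of-both-worlds regret for bandits with delayed feedback. arXiv:2505.24193, 2025.
- P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra and A. Russo. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*, 2020.

## Appendix A: Proof of Theorem 1

Fix $k\notin S^*$ and $0<\xi<\min\{\Delta,\mu_{(M-1)}-\mu_{(M)}\}$, where $\mu_{(0)}=1$. Obtain $\lambda^\pm$ from $\mu$ by changing the mean of arm $k$ to $\mu_{(M)}\pm\xi$. Let $N_k(t)$ count the collision-free pulls of $k$ in the first $t$ rounds, and let $B=\{N_k(T)>T/2\}$. The definition of cost gives
$$R_T(\mu)\ge\sum_{i\notin S^*}\Delta_i\,\mathbb E_\mu N_i(T),\quad R_T(\lambda^-)\ge\tfrac{\xi T}2\,\mathbb P_-(B),\quad R_T(\lambda^+)\ge\tfrac{\xi T}2\,\mathbb P_+(B^c).\tag{4}$$

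**(a)** By (4), $\mathbb P_\mu(B)+\mathbb P_+(B^c)\le T^{-1+o(1)}$. The Bretagnolle–Huber inequality bounds this sum below by $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}=\mathbb E_\mu N_k(T)(\Delta_k+\xi)^2/2$. Hence $\mathbb E_\mu N_k(T)\ge(2-o(1))L/(\Delta_k+\xi)^2$. Sum over $k$ using (4), and let $\xi\to0$.

**(b)** The first $d$ rounds are played without feedback. Averaged over the $K$ cyclic relabellings, every collision-free pull in these rounds has mean $\frac1K\sum_i\mu_i$. So each of these rounds has average cost at least $G$.

**(c)** Let $\mathbb P$ and $\mathbb P'$ come from instances that differ only in the mean of arm $k$, by $x$. Let $E$ be determined by the seed and the reports of the first $t$ rounds, with $N_k(t)\le n$ on $E$. Let $\Lambda$ be the likelihood ratio of $\mathbb P$ to $\mathbb P'$ on those rounds. Then $\Lambda^2e^{-x^2N_k(t)}$ is the likelihood ratio for a shift of $2x$, so its $\mathbb P'$-mean is 1. Cauchy–Schwarz gives
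$$\mathbb P(E)^2\le\mathbb E'[\Lambda^2\mathbf 1_E]\,\mathbb P'(E)\le e^{nx^2}\,\mathbb P'(E).\tag{5}$$

Let $k$ be the $(M+1)$-th best arm, and take a large $s$ with $T:=F^2(s)\ge e^{\beta s}$. By (4) and Markov's inequality, there is a constant $b$, independent of $\xi$ and $T$, such that $E=\{N_k(F(s))\le bL\}$ has $\mathbb P_\mu(E)\ge1/2$.

Actions up to round $F(s)$ depend only on the seed and the reports of the first $s$ rounds, so the same is true of $E$. Applying (5) with $t=n=s\le L/\beta$ gives
$$\mathbb P_-(E)\ge q:=\tfrac14T^{-\Delta^2/\beta}.$$

Likewise, $B$ is determined by the seed and the reports of the first $F(s)$ rounds. Either $\mathbb P_-(B)\ge q/2$ or $\mathbb P_-(E\cap B^c)\ge q/2$. In the second case, (5) with $t=F(s)$ and $n=bL$ gives $\mathbb P_+(B^c)\ge(q/2)^2T^{-4b\xi^2}$. In both cases, (4) yields
$$\max_\pm R_T(\lambda^\pm)\ge\frac\xi{128}\,T^{1-2\Delta^2/\beta-4b\xi^2}.$$

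Fix $\xi$ so that the exponent exceeds $\alpha$. One of the two signs attains the maximum for infinitely many $T$. For the last assertion, start from an instance with $2\Delta^2<\beta$. ∎

## Appendix B: Proof of Theorem 2

Constants in this appendix may depend on $K$, $M$, $\mu$ and $D$, and $T$ is large.

**Choice of $a$.** We need
$$a\to\infty,\qquad a^3\le\log L,\qquad F^2(a^3L)\le T_1.\tag{6}$$
Since $F^2$ is subexponential, each fixed $a$ satisfies both inequalities for large $T$. So the largest $a$ satisfying them tends to infinity. If $\log F^2(s)=O(s/\log^2s)$, the universal choice gives $\log F^2(a^3L)=O(a^3L/\log^2L)=o(L/a^2)$, so it also satisfies (6).

**Timing.** Phase 2 ends at a round $t_0=O(aL)$, and its reports arrive by $F(t_0)$. A Phase 3 cycle has length $O(a)$. All messages and resamples are therefore completed by round $F(t_0)+O(a^2L)\le F(a^3L)$, and their reports arrive by $T_1$. Thus all players compute the same $J$ and $Q$, and every failing player has her fresh averages.

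**Phases 1 and 2.** Phase 1 costs $O(L/a)=o(L)$.

Since $F(K\lceil\log L\rceil)\le L^{o(1)}\le Km_0$, each $\tilde\mu^j$ uses at least $\log L$ samples per arm. Let $\mathcal G$ be the event that all survey averages of at least $\log L$ samples are within $1/a$ of their means. By (6),
$$\mathbb P(\mathcal G^c)\le2MK\sum_{n\ge\log L}e^{-n/(2a^2)}=O(a^2e^{-a/2})=o(1/a).$$

On $\mathcal G$ we have $S_j=S^*$, $\mu_{i_j}\le\mu_{(M)}+2/a$ and $|\tilde\Delta_{j,k}-\Delta_k|\le2/a$. Consequently,
$$m_{j,k}=\frac{(2+o(1))L}{M\Delta_k^2},\qquad\sqrt{\frac{2L}{Mm_{j,k}}}\le\Delta_k-\frac2a.\tag{7}$$
Phase 2 then has no collisions, and only the trades have a cost. Their total is at most
$$\sum_j\sum_{k\notin S^*}m_{j,k}(\Delta_k+2/a)=(1+o(1))\,C(\mu)L.$$
Off $\mathcal G$, the phase costs $O(aL)$, which contributes $o(L)$ in expectation.

**Phase 3.** On $\mathcal G$, (7) shows that everyone passes if all $Z_{j,k}$ are within $1/a$ of their means. Each of these averages uses at least $L/M$ samples. So the probability that anyone fails is $o(1/a)+O(e^{-L/(2Ma^2)})=o(1/a)$.

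Resampling adds $O(aL)$ to the cost when it occurs, hence $o(L)$ in expectation. Signalling adds $O(a)$.

It remains to bound the cost of following the survey estimates. Let $U$ be the least $n\ge1$ such that all survey averages with sample size in $[n,m_0]$ are within $\Delta/4$ of their means. Then $\mathbb P(U>n)=O(e^{-n\Delta^2/32})$, uniformly in $T$. If $U\le m_0$, every player's survey estimate has top set $S^*$ after round $F(KU)$. The expected cost is therefore at most
$$M\big(\mathbb E[F(KU)]+K\big)+MT_1\,\mathbb P(U>m_0).$$
The first term is $O(1)$ because $F$ is subexponential. The second is $O\big(\exp(L/a^2-L\Delta^2/(32a))\big)=o(1)$.

**Phase 4.** Let $\mathcal H$ be the event that all $Z_{j,i}$ with $i\in S_j$, and all fresh averages from Phase 3, are within $\Delta/4$ of their means. Each of these averages uses $m_1$ samples, so
$$\mathbb P(\mathcal H^c)\le4MKe^{-aL\Delta^2/32}=o(1/T).$$

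On $\mathcal H$, every failing player finds the top set $S^*$. Phase 4 then costs zero provided that $Q\subseteq S^*$.

Suppose $\mathcal H$ holds and $Q\not\subseteq S^*$, so that $p\ge1$. Every reported value has error less than $\Delta/2$, so every reported optimal arm outranks every reported suboptimal arm. Hence at most $p-1$ optimal arms were reported. There is therefore a set $I\subseteq S^*$ of $M-p+1$ arms that is disjoint from $S_j$ for all $j\in J$.

Each such $S_j$ contains a suboptimal arm. On $\mathcal H$, this gives $\min_{i\in S_j}Z_{j,i}\le\mu_k$ for all $k\in I$. By (1),
$$Z_{j,k}\le\mu_k-\sqrt{\frac{2L}{Mm_{j,k}}}\qquad\text{for all }(j,k)\in J\times I.\tag{8}$$

Condition on the history at the end of Phase 1. This fixes all $S_j$, all $m_{j,k}$ and all actions in Phase 2. The $Z_{j,k}$ then average disjoint collections of future draws, so they are independent. For fixed sets $J$ and $I$ of the above form, (8) has conditional probability at most
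$$e^{-p(M-p+1)L/M}\le1/T,$$
because $p(M-p+1)-M=(p-1)(M-p)\ge0$.

There are at most $4^M$ pairs $(J,I)$. Phase 4 therefore has expected cost at most $MT\big(4^M/T+o(1/T)\big)=O(1)$. Summing the four phases gives $R_T\le(1+o(1))C(\mu)L$. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

We let the algorithm continue past round $T$, with no delay on the later rounds, and count costs only up to $T$. Let $n_0$ be the least $n$ with $\rho_n\le\varepsilon\Delta/20$, and let $n_1=\lceil512L/\Delta^2\rceil$. Then
$$\Delta^{-2}\le n_0=O\!\left(\frac1{\varepsilon^2\Delta^2}\log\frac{KL}{\varepsilon\Delta}\right).$$

We use two events.

- $\mathcal W$: every player has $|Y_{k,n}-\mu_k|\le\rho_n$ for all $k$ and $n$.
- $\mathcal E$: the leader has $|Y_{k,n}-\mu_k|\le\sqrt{2L/n}+\Delta/16$ for all $k$ and $n$.

Union bounds give
$$\mathbb P(\mathcal W^c)\le\delta,\qquad\mathbb P(\mathcal E^c)\le2K\sum_{n\ge1}e^{-L-n\Delta^2/512}\le\frac{1024K}{T\Delta^2}.\tag{9}$$

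**Lemma 2.** While the alarm is off, the leader's set does not change, trades do not collide, and a resting arm stays at rest. Moreover, $g_k>2\rho_m$ for all $k\notin S$, where $m$ is her least separated index.

*Proof.* If two available separated indices had different top sets, there would be arms $i,k$ with $l_i>u_k$ and $l_k>u_i$. This would force the alarm on. So only one set $S$ has been broadcast. In trading blocks, followers rotate or follow $S$, and neither behavior uses an unreserved arm outside $S$. Finally, $g_k$ is nondecreasing in time and is at least $\hat\Delta_m-2\rho_m$. ∎

Let $A(s)=\max_{v\le s,\,j}(v+d_v^j)$. Define $A_0$ and $A_1$ in the same way, using only the leader and only the followers respectively, with $A_1(s)=s$ if $M=1$. Put $s_0=P\lceil n_0/K^2\rceil\le Kn_0+P$ and
$$\tau_1=A(s_0),\qquad\tau_2=A_1\big(A_0(s_0)+2P\big),\qquad\tau_3=A(Pn_0).$$

**Lemma 3.** On $\mathcal W$, the total cost is at most
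$$(1+\varepsilon)C(\mu)L+G\left(\tau_1+\frac{K-1}{K^2}\tau_2+\frac1{K^2}\tau_3\right)+4MP.$$

*Proof.* On $\mathcal W$, the alarm stays off, every separated index has top set $S^*$, and $n_0$ is separated. Apart from trades and signals, every player therefore rotates or follows $S^*$.

An opening cycle gives $K^2$ samples of each arm. So all openings are over in cycles that start after $\tau_1$, and the leader's only broadcast ends by round $A_0(s_0)+2P$. In cycles that start after $\tau_1$, rotation occurs only in trading blocks. In cycles that start after $\tau_2$, it does not occur at all. By Lemma 1, rotation costs at most
$$G(\tau_1+P)+\tfrac{K-1}{K^2}\,G(\tau_2+P).$$
The broadcast adds at most $2P$.

The trades in one cycle add at most $\sum_{k\notin S^*}(\mu_{(1)}-\mu_k)\le KG$. Over the cycles that start by round $\tau_3$, this totals at most $G(\tau_3+P)/K^2$.

In later cycles, every arm of $S^*$ and every non-resting arm has at least $n_0$ processed samples. Write $\rho=\rho_{n_0}$. The arm $i$ that is given up has $\mu_i\le u_i\le\mu_{(M)}+2\rho$, and a non-resting arm $k$ has $g_k\ge\Delta_k-4\rho$. By (2) and $\Delta_k\le1$, a trade for $k$ requires $1\le N_k<2L/(\Delta_k-5\rho)^2$. These trades therefore add at most
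$$\frac{2L(\Delta_k+2\rho)}{(\Delta_k-5\rho)^2}\le\frac{2L}{\Delta_k}\cdot\frac{1+\varepsilon/10}{(1-\varepsilon/4)^2}\le(1+\varepsilon)\frac{2L}{\Delta_k}.$$
Summing over $k$ and using $G\le M$ proves the lemma. ∎

Now let $U$ be the least $n$ such that all the leader's averages $Y_{k,n'}$ with $n'\ge n$ are within $\Delta/8$ of their means. Put $V=\max\{U,n_0\}$. Then
$$\mathbb P(U>n)\le2K\sum_{n'\ge n}e^{-n'\Delta^2/128},\tag{10}$$
and every index $n\ge V$ is separated with $\hat S_n=S^*$.

On $\mathcal E$, we have $U\le n_1$ and $\hat\Delta_{n_1}\ge3\Delta/4$, so $n_1$ is decisive. Also, on $\mathcal E$, $\hat S_n\ne S^*$ implies $\hat\Delta_n\le2\sqrt{2L/n}+\Delta/8-\Delta$. Hence every decisive index has top set $S^*$.

**Lemma 4.** On $\mathcal E$, the total cost is at most $M\tau+K(LV+2n_1+L^2)$, with $\tau$ as follows.

(a) If all delays are at most $d$, then $\tau=(2L+3)d+P(V+n_1+2L+4)$.

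(b) If Assumption 1 holds and $n_1\le L^2$, then $\tau=F^2(P(V+3))$ when $V\le L$, and $\tau=F^3(P(V+n_1+4))$ when $V>L$.

*Proof.* In case (a), take $F(s)=s+d$. Say that the leader is *settled after $t$* if her set is $S^*$ in every cycle that starts after round $t$. Her last broadcast then ends by round $t+2P$. So after round $F(t+2P)+P\le F(t+3P)$, everyone follows $S^*$, except when the leader samples a suboptimal arm. Each such sample costs at most 1.

*Step 1: the number of samples.* The least separated index is at most $V$. By Lemma 2, $g_k>2\rho_V$ while the alarm is off. Since $\sqrt{2/V}\le\rho_V$, arm $k$ rests once $N_k\ge LV$. With the alarm on, sampling requires $\bar n<n_1$, and hence $N<2n_1+L^2$. So after the opening, suboptimal arms outside the leader's set are sampled at most $K(LV+2n_1+L^2)$ times in total.

*Step 2: settling or alarm.* Let $t_1=F(PV)$, and let $c$ be the first cycle that starts after $t_1$. We claim that either the leader is settled after $t_1$, or $V>L$ and the alarm is on in cycle $c$.

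At $c$, the first $V$ cycles are processed, so the opening is over. If she has committed, or if $V$ is prompt, she is settled. Assume that neither holds. Then some arm was skipped in one of the first $V$ cycles while it had fewer than $V$ samples. Resting and pausing both require at least $L$ samples, so $V>L$.

Assume also that the alarm is off at $c$. Suppose that $S\ne S^*$, and take $i\in S\setminus S^*$ and $k\in S^*\setminus S$. Arm $i$ has at least $V$ processed samples, so
$$l_i\le u_i\le\mu_i+\Delta/4\le\mu_k-3\Delta/4.$$
If $k$ also had $V$ processed samples, then $u_k\ge l_k\ge\mu_k-\Delta/4>l_i$, contradicting $g_k>0$. So $k$ came to rest during the first $V$ cycles, and all its samples are processed. By (2),
$$Y_{k,N_k}\le l_k+\rho_{N_k}\le u_k+\rho_{N_k}\le l_i-\sqrt{2L/N_k}\le\mu_k-\tfrac34\Delta-\sqrt{2L/N_k}.$$
This contradicts $\mathcal E$, so $S=S^*$.

After the opening, an arm gains at most one sample per cycle. Since $V$ is not prompt, no larger index is prompt either. All prompt indices are thus already available at $c$. Her set can later be reset only by committing, which again gives $S^*$. This proves the claim.

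*Step 3: after the alarm.* If she is settled after $t_1$, the time $F(t_1+3P)\le F^2(P(V+3))$ suffices in every case. Otherwise $V>L$, the alarm is on from cycle $c$, and she has committed by the time $n_1$ is available.

In case (b), she never pauses while $N<n_1$. She is therefore settled after $F(t_1+P(n_1+1))\le F^2(P(V+n_1+1))$, which gives the stated $\tau$.

In case (a), consider a paused cycle with $2^h\le N<2^{h+1}$. Then $\bar n<2^h$, so the cycle in which $N$ reached $2^h$ is not yet processed. There are thus at most $d/P+1$ paused cycles for each $h$. Within the horizon, $h$ takes at most $\log_2T+1\le2L$ values. Put
$$t_2=t_1+P(n_1+1)+2L(d+P).$$
If $t_2\le T$, then by round $t_2$ she has committed or drawn $n_1$ samples of every arm. She is then settled after $t_2+d$, which gives $\tau=t_2+2d+3P$, as stated. If $t_2>T$, the bound $MT\le M\tau$ suffices. ∎

**Proof of Theorem 3(a).** We have $\tau_1\le s_0+d$, $\tau_2\le s_0+2P+2d$ and $\tau_3\le Pn_0+d$. By Lemma 3, the event $\mathcal W$ contributes at most
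$$(1+\varepsilon)C(\mu)L+(1+2/K)Gd+O(MKn_0+MP).$$
On $\mathcal E$ we have $V\le n_0+n_1$. By (9) and Lemma 4(a), the event $\mathcal E\setminus\mathcal W$ contributes at most
$$\frac{(2L+3)d}{PL^2}+O(n_0)\le\frac{4d}{PL}+O(n_0).\tag{11}$$
Finally, $\mathcal E^c$ contributes at most $1024MK/\Delta^2=O(MKn_0)$. Adding the three contributions and using $P\ge8$ gives (3). ∎

**Proof of Theorem 3(b).** Fix $\varepsilon$, so that $n_0=O(\log L)$. Each $\tau_i$ is at most $F^2(O(\log L))\le L^{o(1)}$. So $\mathcal W$ contributes at most $(1+\varepsilon)C(\mu)L+o(L)$, while $\mathcal E^c$ contributes $O(1)$.

For large $T$, we have $n_0\le L\le n_1\le L^2$. By Lemma 4(b), the event $\mathcal E\setminus\mathcal W$ contributes at most
$$MF^2(P(n_0+3))+M\,\mathbb E\big[F^2(P(U+3))\big]+M\,\mathbb P(U>L)\,F^3(P(2n_1+4))+O(\delta L^2).$$
The first term is at most $L^{o(1)}$. By (10), the second is $O(1)$ and the third is at most $T^{-\Delta^2/128+o(1)}$. The last is $O(1)$. Let $T\to\infty$ and then $\varepsilon\to0$. ∎

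**Proof of Corollary 1.** For fixed $s$ and $x\ge0$,
$$\mathbb P\big(A(s)>s+\mathbb E[d]+x\big)\le2M\sum_{i\ge0}e^{-(x+i)^2/(2\sigma_d^2)}\le2M(1+2\sigma_d)\,e^{-x^2/(2\sigma_d^2)}.$$
Integrating the minimum of this bound and 1 gives $\mathbb E[A(s)]\le s+\bar d$. The same holds for $A_0$ and $A_1$.

Since $A_0$ and $A_1$ are independent, $\mathbb E[\tau_2]\le s_0+2P+2\bar d$. Lemma 3 holds pathwise, so the contribution of $\mathcal W$ is bounded as before, with $\bar d$ in place of $d$.

Except with probability $1/(2MT)$, all delays are at most $d'=\mathbb E[d]+2\sigma_d\sqrt{\log(2MT)}$. The exceptional event contributes at most $1/2$. Outside it, (11) applies with $d'$. Since $\log(2MT)\le KL$, $K\ge2$ and $L\ge2$,
$$\frac{4d'}{PL}\le\frac{\mathbb E[d]}L+\frac{8\sigma_d}{K^{5/2}\sqrt L}\le\frac{\bar d}L+\sigma_d.$$
The contribution of $\mathcal E^c$ is unchanged. ∎
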